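# Feature Maps for Rational Kernels: Constructions and Impossibility Results

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Blum and Vempala asked whether natural kernels can be replaced by efficiently computable low dimensional feature maps that are chosen without seeing the data. We answer this question for rational kernels, the string kernels computed by weighted transducers. Every kernel of the form $T\circ T^{-1}$ has a polynomial time random feature map, even when its feature space is infinite dimensional. Positive definiteness alone does not suffice. We give an explicit positive definite rational kernel that, after normalization, no kernel $T\circ T^{-1}$ approximates better than the identity kernel does. We also show that, unless $\mathrm{UP}\subseteq\mathrm{BQP}$, some fixed positive definite rational kernel has no efficient feature map of any kind that achieves a constant error below $1/2$ or retains an inverse polynomial margin.

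## 1 Introduction

Learning from text, speech or biological sequences requires a way to compare strings of varying length. Many kernels designed for this purpose, including the $k$-gram, mismatch and gapped subsequence kernels, are computed by a weighted finite state machine that reads both strings. Cortes et al. (2004) named these *rational kernels* and developed their theory.

On large datasets one would rather map each string once to a short vector and run a linear method. The Johnson–Lindenstrauss Lemma guarantees that short vectors exist, but obtains them by projecting a feature space that may be infinite dimensional. Balcan et al. (2006) showed how to avoid that space given a sample of the data. They proved that a sample is necessary when the kernel is a black box, and asked whether it can be dispensed with for natural kernels.

A rational kernel is described completely by a few matrices, so the black box argument does not apply to it. There is also a structural reason for optimism. The standard examples are *factorizable*: their features are themselves computed by a transducer $T$, which is written $K=T\circ T^{-1}$. Cortes et al. (2004) proved that positive definite acyclic transducers factor in this way, and conjectured that all positive definite rational kernels do.

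A learner needs much less than this conjecture asserts. An approximate factorization whose size grows polynomially with the string length would suffice. So would any polynomial time feature map, finite state or not. We show that factorization does yield efficient features, and that both of these weaker properties fail for general positive definite rational kernels, the second under a complexity assumption.

## 2 Related Work

Rahimi and Recht (2007) gave data independent feature maps for translation invariant kernels; see Mahabadi et al. (2026) for a near linear time version. Kar and Karnick (2012) treated dot product kernels by multiplying independent Rademacher projections. The variance of such products grows exponentially with the number of factors (see Meyer and Avron, 2023). Recursive and tensor train sketches remove this growth (Ahle et al., 2020; Rakhshan and Rabusseau, 2020; Cazeaux et al., 2026). The sketch we use belongs to this family, and we claim no novelty for it.

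Closest to our unconditional lower bound is work on purifications of matrix product operators. De las Cuevas et al. (2013, 2016) showed that purifications can be much larger than the operator, and that translation invariant ones need not exist. Those results concern exact factorizations that emit one symbol per input symbol. We allow approximation, insertions, deletions and outputs of unbounded length.

Closest to our computational lower bound is a theorem of Fortnow and Grochow (2011): if every polynomial time equivalence relation has a polynomial time complete invariant, then $\mathrm{UP}\subseteq\mathrm{BQP}$. We use their idea of hiding a witness in a subgroup and recovering it by the Fourier sampling of Simon (1997). Our reduction must also tolerate large errors and produce a finite state kernel. Gil-Fuster et al. (2024) asked the related question of which efficient kernels have efficient quantum embeddings.

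### 2.1 Our Contribution

1. Every factorizable kernel has a polynomial time random feature map, which is itself a weighted automaton (Theorem 6).
2. An explicit positive definite rational kernel is, after normalization, at uniform distance at least $1$ from every factorizable kernel. Error $0.99$ on strings of length at most $n$ requires a transducer of complexity $2^{\Omega(n)}$ (Theorem 8). This result is unconditional.
3. Unless $\mathrm{UP}\subseteq\mathrm{BQP}$, some positive definite rational kernel has no efficient feature map at all (Theorem 12). A general procedure for constructing feature maps, even for transducers with non-negative weights, would imply $\mathrm{NP}\subseteq\mathrm{BQP}$ and refute the randomized Strong Exponential Time Hypothesis (Theorem 13).

Throughout, positive definite means that all Gram matrices are positive semidefinite. The normalization of $K$ is $\hat K(x,y)=K(x,y)/\sqrt{K(x,x)K(y,y)}$, taken to be $0$ if the denominator vanishes. The empty string is $\lambda$, and $[\cdot]$ denotes an indicator. Vector norms are Euclidean, and $\epsilon,\delta\in(0,1)$.

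## 3 Positive Definite Rational Kernels

A *weighted automaton* with $r$ states computes a function $x\mapsto \mathbf a^\top B_{x_1}\cdots B_{x_n}\mathbf b$ on $\Sigma^*$, where the $B_a$ are real $r\times r$ matrices. Such a function is a *rational series*. If $\mathbf b$ has $D$ columns, the values lie in $\mathbb R^D$.

A *transducer* $T$ with $s$ states consists of vectors $\boldsymbol\alpha,\boldsymbol\beta\in\mathbb R^s$ and real $s\times s$ matrices $M_{a,c}$, for $a\in\Sigma\cup\{\lambda\}$ and $c\in\Delta\cup\{\lambda\}$. Transitions with two empty labels can be removed in the standard way, so we take $M_{\lambda,\lambda}=0$. The transducer computes
$$T(x,z)=\sum \boldsymbol\alpha^\top M_{a_1,c_1}\cdots M_{a_j,c_j}\boldsymbol\beta,$$
summed over all label sequences with $a_1\cdots a_j=x$ and $c_1\cdots c_j=z$.

A *rational kernel* is a function on $\Sigma^*\times\Sigma^*$ computed by a transducer. A kernel is *factorizable*, written $K=T\circ T^{-1}$, if
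$$K(x,y)=\sum_{z\in\Delta^*}T(x,z)T(y,z)$$
for a transducer with every $T(x,\cdot)$ square summable. A rational series over the alphabet $\Sigma\times\Sigma$ defines a rational kernel that vanishes on strings of unequal length. We call such kernels *synchronous*.

We use the following standard facts (see Sakarovitch, 2009).

**Fact 1.**

1. *Indicators of regular languages, the functions $x\mapsto c^{|x|}$, and the numerical value of a string in a fixed base are rational series.*
2. *Sums and pointwise products of rational series are rational. The numbers of states add and multiply respectively, and non-negative weights remain non-negative.*
3. *If $f$ is a rational series and $g$ is a string function computed by an unambiguous finite transducer, then $f\circ g$, extended by zero, is rational.*

Our hard kernels all come from one device. A function that is positive definite only on the zeros of an integer valued rational series can be made positive definite everywhere, while barely changing on those zeros. The argument is a penalty estimate like the projection lemma of Kempe et al. (2006).

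**Lemma 2.** *Let $K_0:\Sigma^n\times\Sigma^n\to[-1,1]$ be symmetric and let $e:\Sigma^n\to\mathbb Z$. If $K_0$ is positive definite on $V=\{x:e(x)=0\}$, then*
$$K(x,y)=K_0(x,y)+\left(2^{-n}+(4|\Sigma|^2)^n e(x)^2\right)[x=y] \tag{1}$$
*is positive definite on $\Sigma^n$.*

*Proof.* The case $n=0$ is immediate, so let $n\ge1$. The operator norm of $K_0$ is at most $B=|\Sigma|^n$. Split a vector $\mathbf c$ into its parts on and off $V$, with norms $a$ and $b$. Since $4^nB^2-B\ge 2^nB^2$,
$$\mathbf c^\top K\mathbf c\ \ge\ 2^{-n}a^2-2Bab+(4^nB^2-B)b^2\ \ge\ (2^{-n/2}a-2^{n/2}Bb)^2. \qquad\square$$

Suppose that $K_0$ is synchronous, $e$ is rational, and the hypotheses hold at every length. Then by Fact 1, equation (1) with $n=|x|$ defines a positive definite rational kernel on all of $\Sigma^*$.

## 4 Random Feature Maps for Factorizable Kernels

Fix $K=T\circ T^{-1}$. A transducer can write without reading, so $T(x,\cdot)$ may have infinite support, as it does for marginalized edit kernels (see Bellet, 2013). Our first task is to truncate it. Cancellations can make $K(x,x)$ extremely small, so we need a bound relative to $K(x,x)$.

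Let $H_0=\sum_{c\in\Delta}M_{\lambda,c}\otimes M_{\lambda,c}$. Define the *gap* of $T$ by
$$\gamma=1-\max\{|\zeta|:\ \zeta\text{ is an eigenvalue of }H_0,\ |\zeta|<1\},$$
with $\gamma=1$ if there is no such eigenvalue. Every transducer has $\gamma>0$. If every cycle of $T$ reads an input symbol, then $\gamma=1$.

**Lemma 3.** *Let $|x|\le n$, $\nu=s^2(n+1)^2$ and $L=\left\lceil\frac3\gamma\left(\nu\ln\frac6\gamma+\ln\frac2\epsilon\right)\right\rceil$. Then*
$$\sum_{|z|>L}T(x,z)^2\le\frac\epsilon2K(x,x).$$

*Proof.* For $c\in\Delta\cup\{\lambda\}$, define a block matrix $J_c$ with blocks indexed by $0,\dots,|x|$. Its block $(i-1,i)$ is $M_{x_i,c}$, its diagonal blocks are $M_{\lambda,c}$, and its other blocks are zero. The matrix $J_\lambda$ is nilpotent. Grouping the transitions of a path by the output symbols gives
$$T(x,z)=\mathbf a^\top B_{z_1}\cdots B_{z_\ell}\mathbf b,\qquad B_c=(I-J_\lambda)^{-1}J_c,$$
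for vectors $\mathbf a,\mathbf b$ that depend only on $x$.

Each $B_c$ is block upper triangular with diagonal blocks $M_{\lambda,c}$. Hence $H=\sum_{c\in\Delta}B_c\otimes B_c$ has order at most $\nu$, and all its eigenvalues are eigenvalues of $H_0$. Now
$$P(t):=\sum_zT(x,z)^2t^{|z|}=(\mathbf a\otimes\mathbf a)^\top(I-tH)^{-1}(\mathbf b\otimes\mathbf b).$$
In lowest terms $P=A/Q$, where both degrees are at most $\nu$ and $Q(t)=\prod_i(1-\zeta_it)$ for eigenvalues $\zeta_i$ of $H_0$.

On the unit disc $|P(t)|\le P(1)=K(x,x)$. So $P$ has no pole in the closed disc, and every $|\zeta_i|\le1-\gamma$. Moreover $|A|\le2^\nu P(1)$ on the unit circle.

Put $\varrho=1+\gamma/2$, which lies within the radius of convergence of $P$. The maximum principle applied to $t^\nu A(1/t)$ gives $|A(\varrho)|\le(2\varrho)^\nu P(1)$, while $|Q(\varrho)|\ge(\gamma/2)^\nu$. Since $\ln\varrho\ge\gamma/3$, the sum in the statement is at most
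$$\varrho^{-L}P(\varrho)\le e^{-\gamma L/3}(6/\gamma)^\nu P(1)\le\frac\epsilon2P(1).\qquad\square$$

Add a blank symbol $\diamond$ to $\Delta$ to get $\bar\Delta$, and pad every output of length at most $L$ to length exactly $L$. For $1\le\ell\le L$ and $c\in\bar\Delta$, draw a $D\times D$ matrix $\Omega_{\ell,c}$, with all entries independent and uniform in $\{\pm D^{-1/2}\}$. For $f:\bar\Delta^L\to\mathbb R$ put
$$Sf=\sum_{z\in\bar\Delta^L}f(z)\,\mathbf e_1^\top\Omega_{1,z_1}\cdots\Omega_{L,z_L}\in\mathbb R^D.$$
When $D=1$ and $f$ is a tensor power, this is the product of Rademacher projections of Kar and Karnick (2012). We include the concentration proof for completeness.

**Lemma 4.** *For every $f$, we have $\left|\|Sf\|^2-\|f\|^2\right|\le\frac\epsilon2\|f\|^2$ except with probability at most $2(L+1)\exp\left(-\frac{D\epsilon^2}{512L}\right)$.*

*Proof.* Let $f_0(z)=f(z)\mathbf e_1^\top$, and for $z\in\bar\Delta^{L-\ell}$ let $f_\ell(z)=\sum_cf_{\ell-1}(cz)\Omega_{\ell,c}$. Then $f_L=Sf$. Put $Y_\ell=\|f_\ell\|^2/\|f_{\ell-1}\|^2$, with $Y_\ell=1$ if $f_{\ell-1}=0$.

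Condition on the first $\ell-1$ layers, and suppose $f_{\ell-1}\neq0$. Then $Y_\ell$ is the mean of $D$ independent copies of $X=\|A\boldsymbol\omega\|^2$. Here $\boldsymbol\omega$ is a Rademacher vector, and $A$ is $f_{\ell-1}$ arranged as a matrix and scaled to Frobenius norm $1$.

Thus $X$ is a convex combination of variables $\langle\mathbf v,\boldsymbol\omega\rangle^2$ with $\|\mathbf v\|=1$. Their moments are at most those of a squared standard Gaussian (Achlioptas, 2003). By convexity, $\mathbb EX^2\le3$ and $\mathbb Ee^{tX}\le(1-2t)^{-1/2}$ for $0\le t<1/2$. Since $\mathbb EX=1$, we also have $\mathbb Ee^{-tX}\le1-t+3t^2/2$ for $t\ge0$. Together these give $\mathbb Ee^{t(X-1)}\le e^{2t^2}$ for $|t|\le1/4$, and hence
$$\mathbb E\left[e^{t(Y_\ell-1)}\,\middle|\,\text{earlier layers}\right]\le e^{2t^2/D}\qquad(|t|\le D/4).$$

By Chernoff's method, each of the $L+1$ events
$$\Big|\sum_\ell(Y_\ell-1)\Big|\le\frac\epsilon8,\qquad (Y_\ell-1)^2\le\frac\epsilon{8L}\quad(1\le\ell\le L)$$
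fails with probability at most $2\exp(-D\epsilon^2/(512L))$. For $|y-1|\le1/2$ we have $|\ln y-(y-1)|\le(y-1)^2$. So when all the events hold, $|\ln\prod_\ell Y_\ell|\le\epsilon/4$, which implies the claim. $\square$

Our feature map is $Z(x)=Sf_x$, where $f_x$ is $T(x,\cdot)$ truncated and padded. Although it is a sum of exponentially many terms, it can be computed in one pass over $x$.

**Lemma 5.** *$Z$ is computed by a weighted automaton with $s(L+1)D$ states.*

*Proof.* Use blocks of size $D$, indexed by $0,\dots,L$. For $c\in\Delta$, let $\Gamma_c$ have block $(\ell-1,\ell)$ equal to $\Omega_{\ell,c}$ and all other blocks zero. Let $\Gamma_\lambda=I$. Let $N$ be the block column whose block $\ell$ is $\Omega_{\ell+1,\diamond}\cdots\Omega_{L,\diamond}$. Then $\mathbf e_1^\top\Gamma_{z_1}\cdots\Gamma_{z_j}N$ is the vector that $S$ assigns to the padded string $z$ if $j\le L$, and it is zero otherwise.

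For $a\in\Sigma\cup\{\lambda\}$ put $\Xi_a=\sum_{c\in\Delta\cup\{\lambda\}}M_{a,c}\otimes\Gamma_c$. The matrix $\Xi_\lambda$ is nilpotent, so $E=\sum_{j\ge0}\Xi_\lambda^j$ is a finite sum. Expanding over label sequences gives
$$Z(x)=(\boldsymbol\alpha\otimes\mathbf e_1)^\top E\,\Xi_{x_1}E\cdots\Xi_{x_{|x|}}E\,(\boldsymbol\beta\otimes N).\tag{2}$$
This is an automaton of the stated size. $\square$

> **Algorithm 1** Random Automaton Features
>
> **Require:** A transducer $T$, a length bound $n$, and $\epsilon,\delta$.
> **Ensure:** A feature map for $K=T\circ T^{-1}$.
>
> 1. Take $L$ from Lemma 3 and any $D\ge512L\epsilon^{-2}\ln(4(L+1)/\delta)$.
> 2. Draw the matrices $\Omega_{\ell,c}$.
> 3. Return the automaton (2).

### 4.1 Uniform Approximation

Fix $x$ and $y$. By Lemma 3 and Cauchy–Schwarz, truncation changes $K(x,y)$ by at most $\frac\epsilon2\sqrt{K(x,x)K(y,y)}$. If $f_x$ or $f_y$ is zero, sketching adds no error. Otherwise apply Lemma 4 to the two vectors $f_x/\|f_x\|\pm f_y/\|f_y\|$. By polarization, sketching adds an error of at most $\frac\epsilon2\|f_x\|\|f_y\|$. A union bound over pairs of strings gives the uniform statement below.

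**Theorem 6.** *Let $K=T\circ T^{-1}$, where $T$ has $s$ states and gap $\gamma$. For any $x,y$ of length at most $n$, the output of Algorithm 1 satisfies*
$$|\langle Z(x),Z(y)\rangle-K(x,y)|\le\epsilon\sqrt{K(x,x)K(y,y)}$$
*with probability at least $1-\delta$. If the algorithm is run with $\delta(|\Sigma|+1)^{-2n}$ in place of $\delta$, then with probability at least $1-\delta$ this holds for all such pairs at once. The map is built and evaluated with $\mathrm{poly}(s,|\Sigma|,|\Delta|,n,1/\gamma,1/\epsilon,\log(1/\delta))$ arithmetic operations.*

For rational weights and $D$ a perfect square, the bit complexity is polynomial too. The normalized features $Z(x)/\|Z(x)\|$, with $0/0=0$, approximate $\hat K$ to within $2\epsilon/(1-\epsilon)$. For the pairwise guarantee, a further Johnson–Lindenstrauss projection lowers the dimension to $O(\epsilon^{-2}\log(2/\delta))$.

If all outputs have length at most $k$, we may take $L=k$. For the order $k$ gapped subsequence kernel of Lodhi et al. (2002), this gives features in time linear in $|x|$ and polynomial in $k$.

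## 5 A Kernel Far from All Factorizable Kernels

Theorem 6 also gives a necessary condition for approximate factorization: the kernel must have features computed by a small automaton. We now construct a kernel that violates it.

Let $\Sigma=\{0,1,\#\}$. Call a string *well formed* if it is $u\#v\#w$ with $u,v,w$ binary. Let $\mathrm{val}(u)$ be the integer with binary expansion $1u$. Define
$$e(u\#v\#w)=(\mathrm{val}(w)-\mathrm{val}(u))(\mathrm{val}(w)-\mathrm{val}(v)),$$
and let $e=1$ on all other strings. For $|w|=|w'|$, define
$$K_0(u\#v\#w,\ u\#v\#w')=\begin{cases}1&w=w',\\(-1)^{\langle w,w'\rangle}&w\ne w',\end{cases}$$
and let $K_0=0$ on all other pairs.

The series $e$ is rational by Fact 1. The kernel $K_0$ is synchronous, since beyond checking the format it need only remember a parity and whether the strings have differed.

The zeros of $e$ are the well formed strings with $w\in\{u,v\}$. On these, $K_0$ is block diagonal, with blocks $(1)$ and $\left(\begin{smallmatrix}1&\pm1\\\pm1&1\end{smallmatrix}\right)$. So Lemma 2 gives a positive definite rational kernel, which we call $K_\star$.

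For $u\in0\{0,1\}^k$ and $v\in1\{0,1\}^k$, put $x_{uv}=u\#v\#u$ and $y_{uv}=u\#v\#v$. These strings have length $n_k=3k+5$, and
$$\hat K_\star(x_{uv},y_{uv})=\frac{(-1)^{\langle u,v\rangle}}{1+2^{-n_k}}.\tag{3}$$
The kernel reads the two final blocks side by side and so can compute their inner product. A feature automaton meets $u$ and $v$ only one after the other.

**Lemma 7.** *Let $Z$ be an $\mathbb R^D$ valued automaton with $r$ states. If $(-1)^{\langle u,v\rangle}\langle Z(x_{uv}),Z(y_{uv})\rangle>0$ for all $u,v$ as above, then $r^3D\ge2^{k/2}$.*

*Proof.* Write $Z(u\#v\#w)=\mathbf a(u)^\top B(v)C(w)$, where $B(v)$ is $r\times r$ and $C(w)$ is $r\times D$. Then
$$\langle Z(x_{uv}),Z(y_{uv})\rangle=\sum_{h,i,j\le r}\ \sum_{l\le D}\Big(\mathbf a_h(u)\,\mathbf a_i(u)\,C_{jl}(u)\Big)\Big(B_{ij}(v)\,(B(v)C(v))_{hl}\Big).$$
As a matrix indexed by $(u,v)$, this has rank at most $r^3D$. Its signs form a Hadamard matrix of order $2^k$. Forster (2002) proved that any real matrix with these signs has rank at least $2^{k/2}$. $\square$

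**Theorem 8.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $\theta\in(0,1]$. Let $K=T\circ T^{-1}$, where $T$ has $s$ states, gap $\gamma$, arbitrary real weights and any finite output alphabet. If*
$$|\hat K(x,y)-\hat K_\star(x,y)|\le1-\theta$$
*for all $x,y$ of length at most $n$, then $s/\gamma\ge\theta\,2^{cn}$.*

*Proof.* Let $k=\lfloor(n-5)/3\rfloor$. If $\theta<2^{1-n_k}$, the claim follows from $s/\gamma\ge1$. Otherwise (3) gives
$$(-1)^{\langle u,v\rangle}\hat K(x_{uv},y_{uv})\ge\theta-2^{-n_k}\ge\theta/2.$$
Apply Theorem 6 with $\epsilon=\theta/4$ and $\delta=4^{-k}/2$. By a union bound over the $4^k$ pairs, some outcome $Z$ satisfies the hypothesis of Lemma 7.

By Lemmas 3 and 5, its number of states satisfies $D\le r\le(sn/(\gamma\theta))^{C}$ for an absolute constant $C$. Therefore $(sn/(\gamma\theta))^{4C}\ge2^{k/2}$, which gives the claim for large $n$. $\square$

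Letting $n$ grow shows that $\hat K_\star$ is at uniform distance at least $1$ from every normalized factorizable kernel. The conjecture of Cortes et al. (2004) therefore fails even approximately.

Both the error and the exponential rate are optimal. The identity kernel is factorizable with one state and has error at most $1$. On strings of length at most $n$, a Cholesky decomposition gives an exact acyclic factorization with $2^{O(n)}$ states.

## 6 Generalizing to Arbitrary Efficient Feature Maps

The kernel $K_\star$ defeats automata, but an unrestricted algorithm can compute $\langle u,v\rangle$ from either string. We now construct kernels that defeat all efficient algorithms.

A *feature algorithm* for $K$ is a randomized algorithm that, in time $\mathrm{poly}(n)$, outputs a Boolean circuit computing a map $Z:\Sigma^n\to\mathbb Q^D$. We consider two guarantees.

- It is *$\epsilon$-accurate* if, with probability at least $1/2$, we have $|\langle Z(x),Z(y)\rangle-\hat K(x,y)|\le\epsilon$ for all $x,y\in\Sigma^n$.
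- It *retains margin* if always $\|Z\|\le1$ and there is a polynomial $q$ with the following property. For every distribution of labelled examples $(x,b)\in\Sigma^n\times\{\pm1\}$ that is separable through the origin with margin $1/2$ in the feature space of $\hat K$, we have $\|\mathbb E[bZ(x)]\|\ge1/q(n)$ with probability at least $1/2$ over $Z$.

The second guarantee asks only that some unit vector achieve an inverse polynomial margin on average. Theorem 6 provides both guarantees for factorizable kernels with rational weights. For the second, note that normalized features with error $1/8$ satisfy $\|\mathbb E[bZ(x)]\|^2\ge1/4-1/8$.

### 6.1 A Kernel That Hides a Line

A *formula* will mean a conjunction $R$ of clauses and parity constraints on $m$ variables. We identify assignments with elements of the field $\mathbb F$ of size $2^m$, a representation of which can be found in deterministic polynomial time (Shoup, 1990). For $p,p'\in\mathbb F^2$ with $p-p'=(t,t')$, define
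$$k_R(p,p')=[p=p']+[t\ne0\text{ and }t'/t\text{ satisfies }R].$$

If $R$ is unsatisfiable, this is the identity kernel. If $R$ has a unique solution $w$, it equals $[p-p'\in W]$ for the line $W=\{(t,wt):t\in\mathbb F\}$. In both cases it is positive definite.

**Lemma 9.** *Given $R$, a fan-in two circuit of depth $O(\log(m+|R|))$ for $k_R$ can be constructed in polynomial time.*

*Proof.* Only the division needs comment. For $t\neq0$ we have $t'/t=t'\prod_{j=1}^{m-1}t^{2^j}$, and each of these $m$ factors is an $\mathbb F_2$-linear function of the input.

Lift the factors to integer polynomials with coefficients in $\{0,1\}$ and evaluate them at $2^{m^2}$. Multiply the resulting integers with the logarithmic depth, polynomial time uniform circuits of Beame et al. (1986). The product polynomial has coefficients at most $m^m<2^{m^2}$, so their parities are bits of the result. The final reduction modulo the field polynomial is $\mathbb F_2$-linear. $\square$

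We hide a whole line, rather than a subgroup of order two, so that one successful Fourier sample determines $w$. This is what makes large errors tolerable.

**Lemma 10.** *Let $R$ have the unique solution $w$, and let a circuit compute a map $Z$ from $\mathbb F^2$ to the unit ball. Let $\boldsymbol\mu_C$ be the mean of $Z$ on a coset $C$ of $W$, and let*
$$\sigma^2=\tfrac12\,\mathbb E_{C,C'}\|\boldsymbol\mu_C-\boldsymbol\mu_{C'}\|^2$$
*for independent uniform cosets $C,C'$. Given the circuit and $\eta>0$, a quantum algorithm outputs $w$ with probability at least $\sigma^2-\eta$, in time polynomial in the circuit size and $1/\eta$.*

*Proof.* Append a coordinate to make every $Z(p)$ a unit vector. This cannot decrease $\sigma^2$. Prepare the state $2^{-m}\sum_p|p\rangle|Z(p)\rangle$ to trace distance $\eta$. To do so, compute the coordinates of $Z(p)$, load them as amplitudes by controlled rotations, and uncompute them.

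Apply the Hadamard transform to the first register and measure it. The outcome is a character
$$\chi_{a,b}(t,t')=(-1)^{\mathrm{Tr}(at+bt')},$$
whose parameters $a,b\in\mathbb F$ can be read off by linear algebra. For the exact state, this outcome has probability $\|\mathbb E_p\chi_{a,b}(p)Z(p)\|^2$.

By Parseval's identity on $\mathbb F^2/W$, the nontrivial characters that are trivial on $W$ have total probability
$$\mathbb E_C\|\boldsymbol\mu_C\|^2-\|\mathbb E_C\boldsymbol\mu_C\|^2=\sigma^2.$$
Such a character satisfies $a+bw=0$ and $(a,b)\ne(0,0)$. Hence $b\ne0$ and $w=a/b$. $\square$

### 6.2 Making the Kernel Rational

We use the theorem of Barrington (1989). It converts a circuit of depth $d$, in time polynomial in the size of the output, into a list of $2^{O(d)}$ instructions. Each instruction reads one input bit and accordingly selects one of two permutations of $\{1,\dots,5\}$. The product of the selected permutations is a fixed 5-cycle if the circuit accepts, and the identity otherwise.

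Say that a kernel $K$ *contains* $k_R$ at length $n$ if there is an injection $p\mapsto x_p$ from $\mathbb F^2$ into $\Sigma^n$ with
$$K(x_p,x_{p'})=k_R(p,p')+2^{-n}[p=p'].$$
In that case $|\hat K(x_p,x_{p'})-k_R(p,p')|\le2^{-n}$.

**Lemma 11.**

1. *Given a formula $R$, one can construct in polynomial time an acyclic transducer with non-negative rational weights whose kernel contains $k_R$. This kernel is positive definite whenever $R$ has at most one solution.*
2. *Let $a\mapsto R_a$ be a polynomial time map from binary strings to formulas with at most one solution. Then a single positive definite rational kernel contains every $k_{R_a}$.*

*In both parts the injections are computable in polynomial time, and $n\ge2m$.*

*Proof.* In part 1, let $a$ be a binary description of $R=R_a$. Apply Lemma 9 and Barrington's theorem to $k_{R_a}$. Instruction $j$ specifies a side $d_j$ (that is, $p$ or $p'$), a bit position $i_j$, and permutations $\pi_j^0,\pi_j^1$. Prepend $2m$ instructions with identity permutations that read the bits of $p$ in order. Define
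$$\psi_a(p)=a\ (d_1,\pi_1^0,\pi_1^1,p_{i_1})\cdots(d_\ell,\pi_\ell^0,\pi_\ell^1,p_{i_\ell})\ \dashv.$$
Each tuple is one letter of a fixed alphabet, and we call its last entry the *data bit*. The symbol $\dashv$ is an end marker.

Consider the following deterministic automaton on pairs of strings of equal length. It rejects unless the strings agree up to and including the first $\dashv$, apart from data bits. At each tuple it takes the data bit from the side $d_j$ and applies the selected permutation to a stored point of $\{1,\dots,5\}$. It ignores everything after $\dashv$, and accepts if the point differs from its initial value.

Let $K_0$ be the average of its acceptance indicator and the transpose of that indicator. Then $K_0$ is symmetric and synchronous, with values in $[0,1]$. On strings of equal length with prefixes $\psi_a(p)$ and $\psi_{a'}(p')$, it equals
$$[a=a']\,k_{R_a}(p,p').$$
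When the formulas involved have at most one solution, $K_0$ is therefore positive definite on any set of strings with such prefixes. It remains to supply the series $e$ for Lemma 2.

*Part 1.* Let $n=|\psi_a(p)|$, which does not depend on $p$. For $x$ of length $n$, let $e(x)$ count two kinds of violation:

- positions at which $x$ differs from $\psi_a(0)$ other than in a data bit;
- pairs $j,j'$ with $i_j=i_{j'}$ at which $x$ has different data bits.

The zeros of $e$ are exactly the strings $\psi_a(p)$. Each of the $O(n^2)$ possible violations is detected by a deterministic automaton with $O(n)$ states. By Fact 1, the kernel (1) restricted to length $n$ has an acyclic transducer of polynomial size with non-negative weights.

*Part 2.* We use the classical encoding of computations as zeros of a rational series (compare Paz, 1971). The language $A$ of all strings $\psi_a(p)$ is in P, because $a$ and $p$ can be read off and the string recomputed. Fix a deterministic one tape machine that decides $A$ in polynomial time, and write its configurations over a new alphabet.

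Consider the regular set of strings
$$x=y\,c_0\#c_1\#\cdots\#c_t\#\,\diamond\cdots\diamond$$
in which $y$ is over the alphabet of $A$ and ends in its only $\dashv$, the $c_i$ are well formed configurations, and $c_t$ is accepting and is the only halting one. On this set define
$$f(x)=\mathrm{start}(y)\#\,\mathrm{next}(c_0)\#\cdots\#\,\mathrm{next}(c_{t-1})\#,\qquad g(x)=c_0\#c_1\#\cdots\#c_t\#.$$
The initial and successor configurations are obtained by local rewriting, so $f$ and $g$ are computed by unambiguous finite transducers.

Read strings as integers in a large base with non-zero digits, which is injective. Let $e(x)$ be the difference between the values of $f(x)$ and $g(x)$, and let $e=1$ outside the regular set. By Fact 1, $e$ is rational.

We have $e(x)=0$ exactly when $c_0,\dots,c_t$ is an accepting computation on $y$. Thus every zero of $e$ has a prefix in $A$, and Lemma 2 applies at every length. Take $x_p$ to be $\psi_a(p)$ followed by its computation, padded with blanks to a polynomial length that does not depend on $p$. $\square$

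### 6.3 Hardness of Feature Maps

Recall that UP is the class of NP languages that have a verifier with at most one witness per input, and that BQP is quantum polynomial time.

**Theorem 12.** *If $\mathrm{UP}\not\subseteq\mathrm{BQP}$, there is a positive definite rational kernel for which no feature algorithm is $\epsilon$-accurate for a constant $\epsilon<1/2$, and no feature algorithm retains margin.*

*Proof.* Take a language in $\mathrm{UP}\setminus\mathrm{BQP}$. The parsimonious Cook–Levin reduction maps each input $a$ to a formula $R_a$ that has one solution if $a$ is in the language and none otherwise. Let $K$ be the kernel from Lemma 11(2), and suppose it has a feature algorithm of either kind.

Given $a$, run this algorithm at the length $n$ at which $K$ contains $k_{R_a}$, and write $Z(p)$ for $Z(x_p)$. We may assume that $m$ exceeds any given constant, since otherwise exhaustive search applies. Suppose that $R_a$ has a solution, and let $C\ne C'$ be cosets of $W$.

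*The accurate case.* Fix $\epsilon'\in(\epsilon,1/2)$. With probability at least $1/2$, all inner products are within $\epsilon'$ of $k_{R_a}$. Then $Z/2$ lies in the unit ball, and
$$\|\boldsymbol\mu_C-\boldsymbol\mu_{C'}\|^2\ge2(1-\epsilon')-2\epsilon'>0.$$

*The margin case.* Label $C$ positive and $C'$ negative, and take the uniform distribution on their union. Let $\Phi$ be the exact feature map of $\hat K$, and put $\kappa=2^{-n}$. The vector $\sum_{p\in C}\Phi(x_p)-\sum_{p\in C'}\Phi(x_p)$ separates these examples with squared margin
$$\frac{2^m+\kappa}{2^{m+1}(1+\kappa)}\ge\frac14.$$
Hence $\|\boldsymbol\mu_C-\boldsymbol\mu_{C'}\|\ge2/q(n)$ with probability at least $1/2$.

In both cases, apply Lemma 10 to $Z/2$, clipped to the unit ball if necessary. Two independent cosets differ with probability at least $1/2$, so the expectation of $\sigma^2$ over $Z$ is at least inverse polynomial.

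Repeat polynomially many times, and accept only if some output satisfies $R_a$. This decides the language in quantum polynomial time, a contradiction. $\square$

The accuracy statement extends to quantum feature maps. Suppose that a unitary circuit, efficiently computable from $x$, prepares a pure state $\phi_x$, and that $|\langle\phi_x,\phi_y\rangle|^2$ is within $\epsilon<1/2$ of $\hat K(x,y)$. The proof of Lemma 10 then applies to the unit vectors $Z(x)=\phi_x\otimes\overline{\phi_x}$. For pure state embeddings, this gives a conditional negative answer to the question of Gil-Fuster et al. (2024).

If the transducer is part of the input, a weaker assumption suffices, and so does a purely classical one.

**Theorem 13.** *Fix $\epsilon<1/2$. Suppose a randomized polynomial time algorithm, given $1^n$ and an acyclic transducer with non-negative rational weights whose kernel $K$ is positive definite, outputs with probability at least $1/2$ a circuit $Z$ whose inner products are within $\epsilon$ of $\hat K$ on $\Sigma^n\times\Sigma^n$. Then $\mathrm{NP}\subseteq\mathrm{BQP}$. Moreover, for some $\tau<1$ depending only on $\epsilon$, satisfiability of a CNF $\varphi$ on $m$ variables can be decided in randomized time $2^{\tau m}\mathrm{poly}(|\varphi|)$.*

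*Proof.* By Valiant and Vazirani (1986), adding random parity constraints to a satisfiable $\varphi$ gives a formula $R$ with a unique solution $w$ with probability $\Omega(1/m)$. Apply Lemma 11(1) to $R$ and run the assumed algorithm. We put a time limit on every step and accept only after verifying an assignment, so other outcomes of $R$ do no harm. The first claim now follows as in Theorem 12.

For the second, fix $\epsilon'\in(\epsilon,1/2)$ and take $m$ large. Write $\mathbb F=U_0\oplus U_1$, where both subspaces have size at most $M=2^{\lceil m/2\rceil}$. Compute $Z$ on the two lists $\{0\}\times U_0$ and $\{1\}\times U_1$.

Suppose $Z$ is accurate. The pair $(0,w_0),(1,w_1)$ with $w_0+w_1=w$ has inner product at least $1-\epsilon'$. Every other pair across the two lists has inner product at most $\epsilon'$. Give each vector a private coordinate that raises its squared norm to $2$.

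We find the exceptional pair by random hyperplane hashing (Indyk and Motwani, 1998; Charikar, 2002). One hyperplane keeps this pair together with probability at least $q_1$, and keeps any other cross pair together with probability at most $q_2$, where
$$q_1=1-\tfrac1\pi\arccos\tfrac{1-\epsilon'}2\ >\ q_2=1-\tfrac1\pi\arccos\tfrac{\epsilon'}2.$$

Hash with $\lceil\ln M/\ln(1/q_2)\rceil$ hyperplanes and test every colliding cross pair against $R$. The expected number of false collisions is at most $M$. The exceptional pair collides with probability at least $q_1M^{-\rho}$, where $\rho=\ln q_1/\ln q_2<1$. Thus $O(M^\rho)$ repetitions find $w$ with constant probability, in time $M^{1+\rho}\mathrm{poly}(|\varphi|)$. Repeating the whole procedure $O(m)$ times proves the claim with $\tau=(1+\rho)/2$. $\square$

The threshold $1/2$ in Theorem 13 is sharp. A kernel with non-negative weights has $\hat K\in[0,1]$, so a constant feature vector of squared norm $1/2$ achieves error $1/2$.

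All our results measure error relative to the norms of the feature vectors, as the Johnson–Lindenstrauss Lemma does. The hard kernels have diagonals that vary exponentially before normalization. We leave open whether rational kernels that already have a constant diagonal always admit efficient feature maps, and whether the gap $\gamma$ can be removed from Theorems 6 and 8.

## References

- D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *JCSS*, 2003.
- T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.
- M.-F. Balcan, A. Blum and S. Vempala. Kernels as features: On kernels, margins, and low-dimensional mappings. *Machine Learning*, 2006.
- D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*, 1989.
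- P. Beame, S. Cook and H. J. Hoover. Log depth circuits for division and related problems. *SIAM J. Comput.*, 1986.
- A. Bellet. Supervised metric learning with generalization guarantees. arXiv:1307.4514, 2013.
- P. Cazeaux, M.-S. Dupuy and R. Figueroa Justiniano. Linear-scaling tensor train sketching. arXiv:2603.11009, 2026.
- M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.
- C. Cortes, P. Haffner and M. Mohri. Rational kernels: Theory and algorithms. *JMLR*, 2004.
- G. De las Cuevas, N. Schuch, D. Pérez-García and J. I. Cirac. Purifications of multipartite states: limitations and constructive methods. *New J. Phys.*, 2013.
- G. De las Cuevas, T. Cubitt, J. I. Cirac, M. Wolf and D. Pérez-García. Fundamental limitations in the purifications of tensor networks. *J. Math. Phys.*, 2016.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
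- L. Fortnow and J. Grochow. Complexity classes of equivalence problems revisited. *Information and Computation*, 2011.
- E. Gil-Fuster, J. Eisert and V. Dunjko. On the expressivity of embedding quantum kernels. *Machine Learning: Science and Technology*, 2024.
- P. Indyk and R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. *STOC*, 1998.
- P. Kar and H. Karnick. Random feature maps for dot product kernels. *AISTATS*, 2012.
- J. Kempe, A. Kitaev and O. Regev. The complexity of the local Hamiltonian problem. *SIAM J. Comput.*, 2006.
- H. Lodhi, C. Saunders, J. Shawe-Taylor, N. Cristianini and C. Watkins. Text classification using string kernels. *JMLR*, 2002.
- S. Mahabadi, S. Silwal and T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.
- R. Meyer and H. Avron. Hutchinson's estimator is bad at Kronecker-trace-estimation. arXiv:2309.04952, 2023.
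- A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
- B. Rakhshan and G. Rabusseau. Tensorized random projections. *AISTATS*, 2020.
- J. Sakarovitch. *Elements of Automata Theory*. Cambridge University Press, 2009.
- V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Math. Comp.*, 1990.
- D. Simon. On the power of quantum computation. *SIAM J. Comput.*, 1997.
- L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.
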